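# Pole Placement with Few Harmonics for Periodic Systems with a Band-Limited Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine up to a constant factor how many harmonics a state feedback needs to stabilize a linear time periodic system or to place its poles. The system has $n$ states, its input matrix is a nonzero trigonometric polynomial of degree $d$, and its state matrix is only integrable. The amplitude of the gain is unrestricted. If the system is stabilizable, a gain of degree at most $d+n-1$ stabilizes it. If it is controllable, every self-conjugate list of Floquet multipliers with positive product is assigned exactly by a gain of degree at most $d+2n-1$. Degree $d+1$ suffices for an open dense set of state matrices, whereas some controllable systems require degree at least $\max(d,\lceil n/2\rceil-1)$. None of these bounds depends on the size or the harmonic content of the state matrix. For controllable systems whose state matrix also has degree at most $d$, we further show that the harmonic Riccati inequality has a solution whose inverse has degree at most $2nd$. This order of growth is optimal.

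## I. Introduction

Harmonic modelling replaces a linear time periodic (LTP) system by a time invariant system of infinite dimension whose states are Fourier coefficients [2]. A periodic state feedback then becomes a block Toeplitz operator and can be designed from algebraic equations. An implemented gain, however, keeps finitely many Fourier coefficients, and one needs to know how many are required.

Riedinger and Daafouz [1] gave algorithms that solve harmonic Lyapunov and Riccati equations to a prescribed accuracy. They also found that truncations of a stable harmonic model can stay unstable at arbitrarily high orders. Yet in their design example, whose state matrix has infinitely many harmonics, they noticed that a short Fourier sum of the gain is enough. Related work covers harmonic pole placement [3], Toeplitz block LMIs [4], [5], and trigonometric approximation of periodic Riccati equations [6]. Its guarantees concern either the untruncated gain or a sufficiently large order that depends on the system.

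In the time domain, Brunovský [7] proved that periodic feedback assigns the multipliers of a controllable system. Kabamba [8] used sampled feedback, and Wang and Xu [9] gave criteria for periodic stabilizability. A stabilizing gain remains stabilizing after a sufficiently accurate trigonometric approximation, but this yields no bound on the degree that is uniform over systems. To our knowledge, no such bound was known.

The main objective of this paper is to find the right uniform bound. Suppose that the system has $n$ states, an integrable state matrix, and a nonzero input matrix with at most $d$ harmonics. We prove the following.

- A stabilizable system is stabilized by a gain with at most $d+n-1$ harmonics (Theorem 2).
- For a controllable system, every self-conjugate list of multipliers with positive product is assigned exactly with at most $d+2n-1$ harmonics, and with $d+n-1$ if there is one input (Theorem 3).
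- For an open dense set of state matrices, $d+1$ harmonics achieve this assignment (Theorem 4). With a constant input matrix, a gain $K_0+K_1\cos\omega t+K_2\sin\omega t$ is thus generically enough.
- Some controllable systems cannot be stabilized with fewer than $\max(d,\lceil n/2\rceil-1)$ harmonics (Theorem 1).

The worst-case number is therefore of order $d+n$, and the harmonic content of the state matrix plays no role. These results bound the number of harmonics, not their amplitudes.

Lyapunov certificates behave differently. For controllable systems in which both matrices have at most $d$ harmonics, the standard synthesis inequality always has a solution with at most $2nd$ harmonics, and may need $2\lfloor n/2\rfloor d$ (Theorems 5 and 6).

Two mechanisms underlie the bounds on the gain. First, a large gain imposes a linear constraint on the state, as in classical high-gain theory [10]. Solving this constraint divides one trigonometric polynomial by another. The quotient can be a Poisson kernel, so one harmonic produces one feedback impulse. Impulses are the tool of [7], also used in [11]; the point here is their cost in harmonics. Second, a large gain that changes sign amplifies a rank-one part of the monodromy matrix exponentially, which permits exact assignment. A similar sensitivity is known in turning point problems [12].

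Section II collects preliminaries, and Section III states the problem and proves the lower bounds. Section IV studies the constrained dynamics. Sections V and VI treat stabilization and pole placement. Section VII concerns the Riccati inequality, and Section VIII concludes.

**Notations:** $A'$ is the transpose of $A$, $A^*$ its conjugate transpose, and $j^2=-1$. Time is scaled so that the period is $2\pi$. A function $\sum_{|k|\le h}K_ke^{jkt}$ has *degree at most $h$*, or *at most $h$ harmonics*. Data and gains are real. An integral without limits is taken over one period. Differential equations are understood in the Carathéodory sense.

## II. Mathematical Preliminaries

### A. Multipliers and controllability

Consider the system
$$\dot x=A(t)x+B(t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$
where $A$ and $B$ are periodic, $A\in L^1$, and $B$ is continuous. Let $\Phi_K(t,\tau)$ be the transition matrix under the periodic feedback $u=-K(t)x$, and put $\Phi:=\Phi_0$. The *multipliers* are the eigenvalues of $\Phi_K(2\pi,0)$. Liouville's formula reads
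$$\det\Phi_K(t,\tau)=\exp\int_\tau^t\operatorname{tr}(A-BK).\tag{2}$$
Hence the characteristic polynomial $\chi$ of $\Phi_K(2\pi,0)$ is real, monic of degree $n$, and satisfies $(-1)^n\chi(0)>0$. We call such polynomials *admissible*, and say that $K$ *assigns* $\chi$.

**Definition 1.** A number $\mu$ is an *uncontrollable multiplier* if some nonzero complex row solution of $\dot w=-wA$ satisfies $w(0)=\mu w(2\pi)$ and $wB\equiv0$.

Such a $\mu$ is a multiplier for every gain. The system is controllable if and only if it has no uncontrollable multiplier [13]. By the Hautus test, this means that the ranges of $\Phi(2\pi,t)B(t)$, $0<t<2\pi$, generate $\mathbb R^n$ under the action of $\Phi(2\pi,0)$.

**Lemma 1** (Heymann [14]). *If the constant pair $(F,[g_0,\dots,g_N])$ is controllable and $g_0\ne0$, there are rows $l_0,\dots,l_N$ such that $(F+\sum_i g_il_i,\,g_0)$ is controllable.*

### B. Lebesgue points

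**Lemma 2** (see [15, Ch. I]). *Let $f$ be integrable on a compact interval $J$ and let $a\in J$ be a Lebesgue point of $f$. If $0\le k_\epsilon(t)\le C\epsilon/(\epsilon^2+(t-a)^2)$ on $J$, then $\int_Jk_\epsilon|f-f(a)|\to0$ as $\epsilon\to0$.*

We denote by $\mathcal L$ the set of Lebesgue points of $A$. It has full measure. Its elements are also Lebesgue points of $C_1AC_2+C_3$ for all continuous $C_1,C_2,C_3$.

## III. Problem Statement

For $A\in L^2$, the closed-loop harmonic state operator is $\mathcal A-\mathcal B\mathcal K-\mathcal N$. Here $\mathcal A,\mathcal B,\mathcal K$ are the Toeplitz transforms of $A,B,K$, and $\mathcal N=I_n\otimes\operatorname{diag}(jk)$. Its eigenvalues are the values of $\frac1{2\pi}\log\mu$, where $\mu$ runs over the multipliers [1]. A gain of degree $h$ corresponds to an operator $\mathcal K$ whose blocks have bandwidth $h$.

From now on, **$A\in L^1$, and $B$ is a nonzero trigonometric polynomial of degree at most $d$.** Let $h_s(n,d)$ be the least degree that suffices to stabilize every stabilizable system of this class. Let $h_p(n,d)$ be the least degree that suffices to assign every admissible polynomial for every controllable one. Our problem is to estimate these numbers, which could a priori be infinite. We begin with two obstructions.

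**Theorem 1.** *There is a controllable single-input system of the above class for which every stabilizing trigonometric polynomial gain has degree at least $\max(d,\lceil n/2\rceil-1)$.*

*Proof.* For $d\ge1$, take a constant controllable pair $(A,b_0)$ with $\operatorname{tr}A>0$ and let $B=b_0\cos dt$. This system is controllable. If $K$ has degree less than $d$, then $\int\operatorname{tr}(BK)=0$. By (2), the product of the multipliers exceeds one.

For $n\ge2$, take linearly independent periodic continuous functions $\beta_1,\dots,\beta_{n-1}$ and consider
$$\dot x_i=x_i+\beta_i(t)x_n\quad(i<n),\qquad \dot x_n=u.$$
An adjoint solution with $w_n\equiv0$ has $w_i=c_ie^{-t}$ and $\sum c_i\beta_i\equiv0$, so it vanishes. Thus the system is controllable.

Write a gain of degree $h$ as $K=(\tilde K,k_n)$. The values of the row $\tilde K(t)$ span a space of dimension at most $2h+1$. If $2h+1<n-1$, some $z\neq0$ satisfies $\tilde K(t)z\equiv0$. Then $x=(e^tz,0)$ is a closed-loop solution. Stabilization therefore requires $h\ge\lceil n/2\rceil-1$. One of the two systems gives the stated bound. ∎

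The first example also shows that no uniform bound is possible without a restriction on $B$.

## IV. Properties of the Constrained Dynamics

### A. The reduced system

Let $r\ge1$ be the largest rank of $B(t)$, and let $\tilde B$ consist of $r$ columns that are independent at some instant. Except at finitely many instants per period, $\tilde B(\tilde B'\tilde B)^{-1}\tilde B'$ is the orthogonal projector onto the range of $B$. It is a bounded rational function of $e^{jt}$. It therefore extends to an analytic periodic projector $\Pi(t)$ of rank $r$, with $\Pi B=B$. Define
$$\Pi_\perp:=I-\Pi,\qquad\mathcal X(t):=\ker\Pi(t),\qquad H:=\dot\Pi_\perp+\Pi_\perp A,\qquad G:=H\Pi .$$
Along any trajectory of (1), $y:=\Pi_\perp x$ satisfies $\dot y=Hx$. With $v:=\Pi x$, this reads
$$\dot y=Hy+Gv.\tag{3}$$
We call (3), with $v$ regarded as an input, the *reduced system*.

Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$. It follows that $\Pi G=0$ and that $\frac d{dt}(\Pi y)=\dot\Pi\,\Pi y$ along (3). Hence (3) preserves the condition $y(t)\in\mathcal X(t)$. Let $\Psi(t,\tau):\mathcal X(\tau)\to\mathcal X(t)$ be its transition map for $v=0$, and put $\Gamma(t):=\Psi(2\pi,t)G(t)$.

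**Lemma 3.** *Let $\mathcal C\subset\mathcal X(0)$ be the subspace generated under $\Psi(2\pi,0)$ by the ranges of $\Gamma(t)$, $t\in\mathcal L\cap(0,2\pi)$. At most $n-r$ of these instants suffice to generate $\mathcal C$. Every eigenvalue of $\Psi(2\pi,0)$ on $\mathcal X(0)/\mathcal C$ is an uncontrollable multiplier of (1).*

*Proof.* Add instants one at a time, each enlarging the generated subspace. Since $\dim\mathcal X(0)=n-r$, the first claim follows.

An eigenvalue $\mu$ on the quotient has a left eigenvector $w_0$ that annihilates $\mathcal C$. On $[0,2\pi]$, set $w(t):=w_0\Psi(2\pi,t)\Pi_\perp(t)$. For every solution of $\dot x=Ax$, (3) gives $\frac d{dt}(wx)=w_0\Gamma x=0$ a.e. Thus $\dot w=-wA$. Moreover $wB=0$ and $w(0)=\mu w(2\pi)$. ∎

### B. Weights and large gains

**Definition 2.** A *weight* is a smooth periodic symmetric matrix $S(t)$ such that $S_\Pi:=\Pi S\Pi$ is positive definite on the range of $\Pi$. Taking the inverse on that range, we set
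$$\kappa_S:=S_\Pi^{-1}\Pi S\Pi_\perp,\qquad E:=\Pi_\perp-\kappa_S .$$
We denote by $\Psi_S$ the transition map of (3) under $v=-\kappa_Sy$, that is, of $\dot y=HEy$.

These definitions give
$$\Pi SE=0,\qquad\Pi_\perp E=\Pi_\perp,\qquad x=E\Pi_\perp x+S_\Pi^{-1}\Pi Sx.\tag{4}$$
Note that $\Psi_I=\Psi$, and that multiplying $S$ by a positive scalar function does not change $\kappa_S$.

The next lemma is a version of the high-gain limit [10] that allows $A\in L^1$ and rank drops in $B$.

**Lemma 4.** *If $S$ is a weight and $K=MB'S$, then*
$$\Phi_K(2\pi,0)\longrightarrow E(0)\Psi_S(2\pi,0)\Pi_\perp(0)\qquad\text{as }M\to+\infty .$$
*The nonzero eigenvalues of the limit are those of $\Psi_S(2\pi,0)$.*

*Proof.* Adding a large multiple of $\Pi_\perp$ to $S$ changes neither $K$ nor $E$, so we may assume $S>0$. Let $x_M$ be the closed-loop solution from a fixed initial state, and let $V(t,x):=x'S(t)x$. There is a nonnegative $a\in L^1$, independent of $M$, such that
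$$\tfrac d{dt}V(t,x_M)\le a(t)V(t,x_M)-2M|B'Sx_M|^2.\tag{5}$$
Hence the $x_M$ are uniformly bounded on $[0,2\pi]$, and $B'Sx_M\to0$ in $L^2$. The functions $y_M:=\Pi_\perp x_M$ are equicontinuous because $\dot y_M=Hx_M$.

From any sequence $M\to\infty$, extract a subsequence along which $y_M\to y$ uniformly and $B'Sx_M\to0$ a.e. Wherever $B$ has rank $r$, $B'$ is injective on the range of $\Pi$. Thus $\Pi Sx_M\to0$ a.e., and (4) gives $x_M\to Ey$ a.e. Dominated convergence yields $\dot y=HEy$, which determines $y$.

It remains to treat the endpoint. By (5), for almost every $\tau<2\pi$,
$$\limsup V(2\pi,x_M(2\pi))\le e^{\int_\tau^{2\pi}a}\,V(\tau,E(\tau)y(\tau)).$$
As $\tau\to2\pi$, the right side tends to $V(2\pi,Ey(2\pi))$. The decomposition of $x$ in (4) is $S$-orthogonal, and its first term at $t=2\pi$ tends to $Ey(2\pi)$. Its second term must therefore tend to zero. This proves the convergence. The claim on eigenvalues follows from $\Pi_\perp E=\Pi_\perp$. ∎

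### C. One impulse per harmonic

Fix $t_1<\dots<t_N$ in $\mathcal L\cap(0,2\pi)$ and matrices $\kappa_i=\Pi(t_i)\kappa_i\Pi_\perp(t_i)$. Let $\hat\Psi$ be the map $y(0)\mapsto y(2\pi)$ of the impulsive system
$$\dot y=Hy,\qquad y(t_i^+)=e^{-G(t_i)\kappa_i}\,y(t_i^-).\tag{6}$$

**Lemma 5.** *There are weights $S_\epsilon$ of degree at most $N$ such that $\Psi_{S_\epsilon}(2\pi,0)\to\hat\Psi$ as $\epsilon\to0$.*

*Proof.* Consider the Poisson kernels, each of integral one,
$$\delta_i(t):=\frac1{2\pi}\,\frac{\sinh\epsilon}{\cosh\epsilon-\cos(t-t_i)} .$$
Put $C_i(t):=\Pi(t)\kappa_i\Pi_\perp(t)$ and $D_i(t):=\kappa_i+\dot C_i(t_i)\sin(t-t_i)$. Define
$$\tilde S:=I+\sum_i\delta_i(D_i+D_i'),\qquad S_\epsilon:=\tilde S\prod_i\big(\cosh\epsilon-\cos(t-t_i)\big).$$
Each $D_i$ has degree at most one, so $S_\epsilon$ has degree at most $N$.

The periodic function $D_i-C_i$ vanishes to second order at $t_i$. It is thus bounded by a multiple of $1-\cos(t-t_i)$, and $\delta_i(D_i-C_i)=O(\epsilon)$ uniformly in $t$. Consequently
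$$\Pi\tilde S\Pi=\Pi+O(\epsilon),\qquad\Pi\tilde S\Pi_\perp=\sum_i\delta_iC_i+O(\epsilon).$$
For small $\epsilon$, $S_\epsilon$ is therefore a weight, and
$$\kappa_{S_\epsilon}=\sum_i\delta_iC_i+O(\epsilon)\Big(1+\sum_i\delta_i\Big).$$
By Lemma 2, $\int\delta_i|G|$ is bounded and $\int\delta_i|GC_i-G(t_i)\kappa_i|\to0$. Hence the matrices
$$H-G\kappa_{S_\epsilon}\qquad\text{and}\qquad H-\sum_i\delta_iG(t_i)\kappa_i$$
are bounded in $L^1$, and their difference tends to zero in $L^1$. By Gronwall's inequality, it suffices to find the limit of the transition matrix of the second one.

Outside the intervals $|t-t_i|\le\eta$, all kernels tend uniformly to zero. On the $i$-th interval, keeping only the term $-\delta_iG(t_i)\kappa_i$ causes an $L^1$ error at most $\int_{t_i-\eta}^{t_i+\eta}|H|+o(1)$. The transition matrix of that term alone tends to $e^{-G(t_i)\kappa_i}$. Let $\epsilon\to0$ and then $\eta\to0$. ∎

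## V. Stabilization with Few Harmonics

It remains to choose the impulses, which is a discrete-time LQ problem. We use the function $\varphi(z):=\log(1+z)/z$ for $z>-1$, with $\varphi(0):=1$.

**Theorem 2.** *Let $A\in L^1$, and let $B$ have degree at most $d$ and largest rank $r\ge1$. Let $\rho>0$, and assume that every uncontrollable multiplier has modulus less than $\rho$. Then some gain of degree at most $d+n-r$ makes every closed-loop multiplier less than $\rho$ in modulus. In particular, a stabilizable system is stabilized by a gain of degree at most $d+n-1$.*

*Proof.* Replacing $A$ by $A-\frac{\log\rho}{2\pi}I$, we may take $\rho=1$. Choose $N\le n-r$ instants as in Lemma 3. If $N=0$, then $\Psi(2\pi,0)$ is stable and Lemma 4 applies with $S=I$.

Otherwise, repeat the instants periodically, write $G_i:=G(t_i)$, and consider
$$\dot y=Hy,\qquad y(t_i^+)=y(t_i^-)+G_iv_i .$$
Over one period, $y(2\pi)=\Psi(2\pi,0)y(0)+\sum_i\Gamma(t_i)v_i$. This discrete system is stabilizable by Lemma 3. The infinite-horizon cost $\sum_i(|y(t_i^-)|^2+|v_i|^2)$ therefore has a finite minimum from every state.

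Write the optimal remaining cost from $y(t_i^+)=y$ as $y'P_iy$, where $P_i\ge0$ is periodic in $i$ and vanishes on the range of $\Pi(t_i)$. By dynamic programming, the optimal impulse minimizes $|v|^2+(y+G_iv)'P_i(y+G_iv)$. With $W_i:=G_i'P_iG_i$, this gives
$$y(t_i^+)=\big(I-G_i(I+W_i)^{-1}G_i'P_i\big)\,y(t_i^-).\tag{7}$$
All optimal trajectories have finite cost and hence tend to zero. So the one-period map with jumps (7) has spectral radius less than one.

Set $\kappa_i:=\varphi(W_i)G_i'P_i$. Then $\kappa_i=\Pi(t_i)\kappa_i\Pi_\perp(t_i)$ and $\kappa_iG_i=\log(I+W_i)$. Expanding the exponential gives
$$e^{-G_i\kappa_i}=I+G_i\sum_{l\ge1}\frac{(-1)^l(\kappa_iG_i)^{l-1}}{l!}\,\kappa_i=I-G_i(I+W_i)^{-1}G_i'P_i .$$
Thus (7) has the form (6). By Lemma 5, some weight $S$ of degree at most $N$ makes $\Psi_S(2\pi,0)$ stable. By Lemma 4, $K=MB'S$ is stabilizing for all large $M$. Its degree is at most $d+N$. ∎

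**Remark 1.** The same proof covers an integrable input matrix $B(t)D(t)$, where $D$ is periodic and measurable with $D+D'>0$ a.e. The last term of (5) becomes $M(B'Sx_M)'(D+D')(B'Sx_M)$, which still forces $B'Sx_M\to0$ a.e. along a subsequence. For instance, Theorem 2 holds with $d=1$ for the square wave $B_0\operatorname{sgn}(\sin t)$.

## VI. Exact Pole Placement with Few Harmonics

### A. A gain that changes sign

The gains of Section V push $r$ multipliers towards zero. To assign all multipliers, we let the large part of the gain change sign.

In this subsection $n\ge2$ and there is one input, $B=b$. Choose a smooth unit vector $e(t)$ spanning the range of $\Pi(t)$, so that $e(t+2\pi)=\pm e(t)$. Write $b=\beta e$ and $g:=Ge$.

**Proposition 1.** *Let $S$ be a weight of degree at most $N$. Assume that the pair $(\Psi_S(t+2\pi,t),g(t))$ is controllable on $\mathcal X(t)$ for all $t$ in a set of positive measure. Then every admissible polynomial $\chi$ is assigned by a gain of degree at most $d+N+1$.*

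*Proof.* **Step 1: the gain.** The function $\varrho:=b'Sb\ge0$ vanishes only at the finitely many zeros of $b$ in a period. Thus $c:=\int e^{jt}\varrho\big/\int\varrho$ lies in the open unit disc. The chord from a point $z$ of the unit circle through $c$ ends at $(c-z)/(1-\bar cz)$, and this map preserves null sets. We can therefore choose $\tau_0<\tau_1<\tau_2:=\tau_0+2\pi$ such that:

- the chord from $e^{j\tau_0}$ to $e^{j\tau_1}$ contains $c$;
- $\tau_0$ and $\tau_1$ belong to $\mathcal L$, and $b$ vanishes at neither;
- the pair $(\Psi_S(\tau_2,\tau_0),g(\tau_0))$ is controllable.

Let $s(t)$ be the value at $e^{jt}$ of a nonzero real affine function that vanishes on this chord. Choose its sign so that $s>0$ on $(\tau_0,\tau_1)$ and $s<0$ on $(\tau_1,\tau_2)$. Then $s$ has degree one and simple zeros, and $\int s\varrho=0$. We use
$$K(t)=\big(Ms(t)+\theta\big)\,b(t)'S(t)+k,\tag{8}$$
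where $k$ is a constant row with $ke(\tau_1)=0$. The degree is at most $d+N+1$. Define $\theta$ as the affine function of $k$ given by
$$\exp\int(\operatorname{tr}A-\theta\varrho-kb)=(-1)^n\chi(0).$$
By (2), the closed-loop characteristic polynomial has the constant term of $\chi$, for all $M$ and $k$.

**Step 2: coordinates.** Put $\ell:=e'S/(e'Se)$ and $\xi:=\ell x$. By (4), $x=Ey+e\xi$, and the closed loop becomes
$$\dot y=HEy+g\xi,\qquad\dot\xi=(f_k-Ms\varrho)\xi+h_ky,\tag{9}$$
where
$$f_k:=(\dot\ell+\ell A-\beta k)e-\theta\varrho,\qquad h_k:=(\dot\ell+\ell A-\beta k)E.$$
At $\tau_1$ we have $kE=k$, so
$$h_k(\tau_1)=-\beta(\tau_1)(k-k_*),\qquad k_*:=h_0(\tau_1)/\beta(\tau_1).$$
Since $Ee=0$, the row $k_*$ annihilates $e(\tau_1)$. We restrict $k$ to the closed unit ball $\mathbb B$ about $k_*$ in the space of such rows. All limits below are taken as $M\to\infty$ and are uniform on $\mathbb B$.

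**Step 3: transition towards $\tau_1$.** The periodic function $\psi(t):=\int_{\tau_0}^ts\varrho$ vanishes at $\tau_0$ and $\tau_2$. It increases strictly on the way from either of them to $\tau_1$, and all three are nondegenerate critical points.

For $i\in\{0,2\}$, let $J_i$ be the interval between $\tau_i$ and $\tau_1$. Integrate (9) from $\tau_i$ towards $\tau_1$, backwards in time if $i=2$. Then
$$\xi(t)=Z(t,\tau_i)\xi(\tau_i)+\int_{\tau_i}^tZ(t,\tau)h_k(\tau)y(\tau)\,d\tau,\tag{10}$$
where $Z(t,\tau):=e^{-M|\psi(t)-\psi(\tau)|}\exp\int_\tau^tf_k$. Substitution in the equation for $y$ gives
$$y(t)=\Psi_S(t,\tau_i)y(\tau_i)+\gamma(t)\xi(\tau_i)+(\mathcal Vy)(t),\tag{11}$$
$$\gamma(t):=\int_{\tau_i}^t\Psi_S(t,\tau)g(\tau)Z(\tau,\tau_i)\,d\tau .$$
Here $\mathcal V$ is linear, and its operator norm for the supremum norm on $J_i$ is at most
$$C\iint_{J_i\times J_i}|g(t)|\,\sup_{k\in\mathbb B}|h_k(\tau)|\;e^{-M|\psi(t)-\psi(\tau)|}\,dt\,d\tau .$$
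This tends to zero by dominated convergence.

For $a\in\{\tau_i,\tau_1\}$, the kernel $\sqrt M e^{-M|\psi(\tau)-\psi(a)|}$ is bounded on $J_i$ by $\sqrt Me^{-\alpha M(\tau-a)^2}$ for some $\alpha>0$. Lemma 2 thus applies with $\epsilon=M^{-1/2}$. The integral of the kernel over $J_i$ tends to $(\pi/(2|\ddot\psi(a)|))^{1/2}$. Call this number $c_0$ for $a=\tau_i$ and $c_1$ for $a=\tau_1$. Neither depends on $i$. The factors $\Psi_S$ and $\exp\int f_k$ are bounded and equicontinuous, so
$$\sup_{J_i}|\gamma|=O(M^{-1/2}),\qquad\sqrt M\,\gamma(\tau_1)\to\pm c_0\Psi_S(\tau_1,\tau_i)g(\tau_i).$$
Here and below, the upper sign refers to $i=0$ and the lower sign to $i=2$.

Let $T_i$ be the transition matrix of (9) from $\tau_i$ to $\tau_1$. At $\tau_2$ we measure $\xi$ along $e(\tau_0)$, so that the coordinates at $\tau_0$ and $\tau_2$ coincide. This replaces $g(\tau_2)$ by $g(\tau_0)$. Equation (11) gives the first two limits below, and (10) then gives the third:
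$$\begin{aligned}T_i^{11}&\to\Psi_S(\tau_1,\tau_i),\\ \sqrt M\,T_i^{12}&\to\pm c_0\Psi_S(\tau_1,\tau_i)g(\tau_0),\\ \sqrt M\,T_i^{21}&\to\pm c_1h_k(\tau_1)\Psi_S(\tau_1,\tau_i).\end{aligned}$$
For large $M$, $F_i:=T_i^{11}$ is invertible, so
$$T_i=\begin{pmatrix}I&0\\p_i&1\end{pmatrix}\begin{pmatrix}F_i&0\\0&\lambda_i\end{pmatrix}\begin{pmatrix}I&q_i\\0&1\end{pmatrix}.$$
The factors are continuous in $k$, and
$$\sqrt M\,q_i\to\pm c_0g(\tau_0),\qquad\sqrt M\,p_i\to\pm c_1h_k(\tau_1).\tag{12}$$
Taking determinants and using (2), we see that $|\lambda_i|e^{M\psi(\tau_1)}$ stays between two positive constants.

**Step 4: assignment.** The monodromy matrix $T_2^{-1}T_0$ is similar to
$$\begin{pmatrix}I&q\\0&1\end{pmatrix}\begin{pmatrix}F&0\\w&\lambda\end{pmatrix},$$
where $F:=F_2^{-1}F_0$, $q:=q_0-q_2$, $\lambda:=\lambda_0/\lambda_2$ and $w:=\lambda_2^{-1}(p_0-p_2)F_0$. A Schur complement shows that its characteristic polynomial is
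$$(\mu-\lambda)\det(\mu I-F)-\mu\,w\operatorname{adj}(\mu I-F)\,q .$$
By Step 1,
$$\chi_1(\mu):=\frac{(\mu-\lambda)\det(\mu I-F)-\chi(\mu)}{\mu}$$
is a polynomial of degree at most $n-2$. Its coefficients are bounded, because $F$ and $\lambda$ are.

The pair $(F,\sqrt Mq)$ converges to the controllable pair $(\Psi_S(\tau_2,\tau_0),2c_0g(\tau_0))$. For large $M$ there is thus a unique row $\hat w$ such that $\hat w\operatorname{adj}(\mu I-F)q=\chi_1(\mu)$. It is continuous in $k$, and $\hat w=O(\sqrt M)$. The gain assigns $\chi$ exactly when $w=\hat w$, that is, when
$$\Theta_M(k):=\sqrt M(p_0-p_2)-\sqrt M\lambda_2\hat wF_0^{-1}=0 .$$
The second term is $O(Me^{-M\psi(\tau_1)})$. By (12), $\Theta_M(k)\to-2c_1\beta(\tau_1)(k-k_*)$ uniformly on $\mathbb B$. For large $M$, the continuous map
$$k\mapsto k+\frac{\Theta_M(k)}{2c_1\beta(\tau_1)}$$
therefore sends $\mathbb B$ into itself. Brouwer's theorem provides a zero of $\Theta_M$. ∎

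### B. Controllable systems

The impulses of Lemma 5 allow us to meet the hypothesis of Proposition 1. This gives our main result.

**Theorem 3.** *Let $A\in L^1$, let $B$ have degree at most $d$, and assume that (1) is controllable. Every admissible polynomial is assigned by a gain of degree at most $d+2n-1$. With one input, degree $d+n-1$ suffices.*

*Proof.* Suppose first that there is one input. For $n=1$, take $K=\theta b$ and use (2). Let $n\ge2$. By Lemma 3, $\mathcal C=\mathcal X(0)$, so $g$ is nonzero at some point of $\mathcal L$. Shift time so that this point is $0$.

Start from the subspace generated by $g(0)$ and add instants as in Lemma 3. We obtain $t_1<\dots<t_N$ in $\mathcal L\cap(0,2\pi)$, with $N\le n-2$, such that
$$\big(\Psi(2\pi,0),\,[g(0),g_1,\dots,g_N]\big),\qquad g_i:=\Psi(2\pi,t_i)g(t_i),$$
is controllable. Apply Lemma 1. Feedback through $g(0)$ does not affect controllability from $g(0)$. Hence there are rows $l_1,\dots,l_N$ such that
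$$\Big(\Psi(2\pi,0)+\eta\sum_{i=1}^Ng_il_i,\ g(0)\Big)\tag{13}$$
is controllable for $\eta=1$. Its Kalman determinant is a polynomial in $\eta$, so (13) is controllable for all small $\eta\ne0$.

The matrix in (13) is the one-period map obtained by adding $\eta g(t_i)l_iy(0)$ to $y$ at each $t_i$. Along this motion, $y(t_i^-)=(\Psi(t_i,0)+O(\eta))y(0)$, which is an invertible relation for small $\eta$. The jump at $t_i$ is therefore $I+g(t_i)a_i$ for a row $a_i=a_i\Pi_\perp(t_i)=O(\eta)$. It has the form (6) with
$$\kappa_i:=-\varphi\big(a_ig(t_i)\big)\,e(t_i)a_i .$$
By Lemma 5, some weight $S$ of degree at most $n-2$ makes $(\Psi_S(2\pi,0),g(0))$ controllable. Now $\Psi_S(t+2\pi,t)$ is continuous in $t$, and $0$ is a Lebesgue point of $g$. Controllability thus persists on a set of positive measure. Proposition 1 gives degree at most $d+n-1$.

With several inputs, choose at most $n$ instants $t_i\in(0,2\pi)$ and vectors $\nu_i$ such that the vectors $\Phi(2\pi,t_i)B(t_i)\nu_i$ generate $\mathbb R^n$ under $\Phi(2\pi,0)$. By continuity, the instants can be taken distinct. Interpolate $\nu(t_i)=\nu_i$ by a trigonometric polynomial $\nu$ of degree at most $\lfloor n/2\rfloor$. Then $(A,B\nu)$ is controllable, so it admits an assigning gain $K_1$ of degree at most $d+\lfloor n/2\rfloor+n-1$. The gain $K=\nu K_1$ has degree at most $d+2n-1$. ∎

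Theorems 1–3 answer the problem of Section III up to a constant factor.

**Corollary 1.** *With $h_0:=\max(d,\lceil n/2\rceil-1)$,*
$$h_0\le h_s(n,d)\le d+n-1,\qquad h_0\le h_p(n,d)\le d+2n-1 .$$

### C. Generic systems

**Theorem 4.** *For each nonzero $B$ of degree at most $d$, there is an open dense set of state matrices $A\in L^1$ for which every admissible polynomial is assigned by a gain of degree at most $d+1$.*

*Proof.* Use only one nonzero column $b$ of $B$. The case $n=1$ follows from Theorem 3. For $n\ge2$, put $\Psi_t:=\Psi(t+2\pi,t)$ and
$$\Delta_A(t):=\det\big[e(t),\,g(t),\,\Psi_tg(t),\dots,\Psi_t^{\,n-2}g(t)\big].$$
Let $\mathcal O$ be the set of $A$ for which $\Delta_A$ is not zero a.e. For $A\in\mathcal O$, Proposition 1 applies with $S=I$ and $N=0$.

If $A_i\to A$ in $L^1$, then $\Delta_{A_i}\to\Delta_A$ a.e. along a subsequence. Hence the complement of $\mathcal O$ is closed.

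To see that $\mathcal O$ is nonempty, note that $\Psi$ depends only on the block $\Pi_\perp A\Pi_\perp$. Let $\Psi^0$ correspond to $A=0$. For any smooth path $W(t)$ of invertible maps of $\mathcal X(0)$ with $W(0)=I$, a suitable block gives $\Psi(t,0)=\Psi^0(t,0)W(t)$ on $[0,2\pi]$. Both components of the general linear group contain matrices with distinct eigenvalues. We can thus arrange that $\Psi(2\pi,0)$ has a cyclic vector $y_0$. Choose the block $\Pi_\perp A\Pi$ so that $g(t)=\Psi(t,0)y_0$ on $[0,2\pi)$. The resulting matrix $A_*$ has $\Delta_{A_*}(t)\ne0$ for every $t$.

Finally, let $A$ be arbitrary. For almost every $t$, the function $\eta\mapsto\Delta_{A+\eta(A_*-A)}(t)$ is analytic and nonzero at $\eta=1$. By Fubini's theorem, $A+\eta(A_*-A)\in\mathcal O$ for almost every $\eta$. So $\mathcal O$ is dense. ∎

**Remark 2.** For $B=B_0\cos dt$, the first argument of Theorem 1 applies to the open set where $\int\operatorname{tr}A>0$. The bound $d+1$ is therefore within one harmonic of the best generic bound. The construction is not claimed to be well conditioned: in Step 4, an error in $p_0-p_2$ is amplified by a factor exponential in $M$.

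### D. Example

The system of [1, Section VII] has two states and period one. Its input matrix is $(b_{11},0)'$, where $b_{11}$ has degree six, and three entries of $A$ have infinitely many harmonics. The reduced system is $\dot x_2=a_{22}x_2+a_{21}x_1$, and the means of $a_{22}$ and $a_{21}$ are $1$ and $-1$.

Apply Lemma 4 with the constant weight $S=\begin{pmatrix}1&-c\\-c&0\end{pmatrix}$. The multipliers under
$$u=-Mb_{11}(t)(x_1-cx_2)$$
tend to $0$ and $e^{1-c}$. This feedback is thus stabilizing for $c>1$ and large $M$. Since $a_{21}\not\equiv0$, Proposition 1 also applies with $S=I$. Every admissible pair of multipliers is obtained from a gain $\big((Ms(t)+\theta)b_{11}(t),\,k\big)$ with at most seven harmonics.

## VII. Finite Solutions of the Harmonic Riccati Inequality

The preceding gains were obtained without a Lyapunov certificate. For a decay rate $\sigma$, the standard certificate is a periodic symmetric matrix $Y$ such that
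$$Y>0,\qquad\dot Y-AY-YA'+BB'-2\sigma Y>0 .\tag{14}$$
In the harmonic domain, the second inequality reads
$$(\mathcal A-\mathcal N)\mathcal Y+\mathcal Y(\mathcal A-\mathcal N)^*+2\sigma\mathcal Y-\mathcal B\mathcal B^*<0,$$
which is a Riccati inequality for $\mathcal Y^{-1}$. Under $K=\frac12B'Y^{-1}$, the function $x'Y^{-1}x$ decays at least like $e^{-2\sigma t}$.

The next proof combines the matrices of Silverman and Meadows [16] with a dimension count modelled on Forney's minimal bases [17].

**Theorem 5.** *If $A$ and $B$ both have degree at most $d$ and (1) is controllable, then for every $\sigma$, (14) has a solution of degree at most $2nd$.*

*Proof.* For $\lambda\in\mathbb C$, let $\mathcal S_\lambda$ be the space of pairs of complex trigonometric polynomials $(v,u)$ such that
$$\mathcal D(v,u):=\dot v-(A-\lambda I)v-Bu=0 .$$

**Step 1: the values $v(t_0)$ fill $\mathbb C^n$ for every $t_0$.** Put $B_0:=B$ and $B_{i+1}:=(A-\lambda I)B_i-\dot B_i$. If $\dot w=-w(A-\lambda I)$, the $i$-th derivative of $wB$ is $(-1)^iwB_i$. By analyticity and controllability, the ranges of the $B_i(t)$ therefore span $\mathbb C^n$ at each $t$. By compactness, $W:=\sum_{i\le N}B_iB_i^*$ is everywhere positive definite for some $N$. Let $\Delta:=\det W$.

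Given $x_0$, choose a trigonometric polynomial $v^0$, divisible by $\Delta^2$, that agrees to order $N+1$ at $t_0$ with the solution of $\dot v=(A-\lambda I)v$, $v(t_0)=x_0$. Then $\mathcal D(v^0,0)=\Delta f$, where $f$ is a trigonometric polynomial vanishing at $t_0$ with its first $N$ derivatives. We have
$$\Delta f=\sum_{i\le N}B_if_i,\qquad f_i:=B_i^*\operatorname{adj}(W)f .$$
For every trigonometric polynomial $z$,
$$B_0z=-\mathcal D(0,z),\qquad B_{i+1}z=B_i\dot z-\mathcal D(B_iz,0).$$
By induction, $B_iz=\mathcal D(v,u)$ for a polynomial pair in which $v$ is linear in the derivatives of $z$ of order less than $i$. Hence $\Delta f=\mathcal D(v^1,u^1)$ with $v^1(t_0)=0$. The pair $(v^0-v^1,-u^1)$ lies in $\mathcal S_\lambda$ and takes the value $x_0$ at $t_0$.

**Step 2: short pairs span $\mathcal S_\lambda$.** The pairs in $\mathcal S_\lambda$ with harmonics in $\{0,\dots,L-1\}$ form the kernel of a matrix that is affine in $\lambda$. Its dimension has a fixed value $D(L)$ except at finitely many $\lambda$. Shifting the window of harmonics by $k$ amounts to replacing $\lambda$ by $\lambda+jk$. Avoiding a countable set, choose $\lambda$ such that:

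- $\operatorname{Re}\lambda=-\sigma-1$;
- for every $L$, each window of length $L$ gives dimension $D(L)$;
- $e^{2\pi\lambda}$ is not an open-loop multiplier.

By the last condition, $u$ determines $v$, so $D(L)\le mL$. Counting unknowns and equations gives
$$D(L)\ge(n+m)L-n(L+2d)=mL-2nd .$$
Take two windows of length $L$ offset by one. Their solution spaces intersect in that of a window of length $L-1$, and their sum lies in that of a window of length $L+1$. Thus
$$D(L+1)\ge2D(L)-D(L-1).\tag{15}$$
The integer sequence $mL-D(L)$, $L\ge0$, is therefore concave, with values in $[0,2nd]$. Its increments are nonincreasing and nonnegative, so it is constant for $L\ge2nd$. Hence (15) is an equality for $L\ge2nd+1$. By induction on the window length, $\mathcal S_\lambda$ is spanned by pairs occupying at most $2nd+1$ consecutive harmonics.

**Step 3: the solution.** By Steps 1 and 2 and compactness, there are finitely many such short pairs $(v_i,u_i)$ whose values $v_i(t)$ span $\mathbb C^n$ at every $t$. Put
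$$Y_0:=\operatorname{Re}\sum_iv_iv_i^*,\qquad U:=\operatorname{Re}\sum_iu_iv_i^* .$$
Then $Y_0>0$ has degree at most $2nd$, and
$$\dot Y_0-AY_0-Y_0A'-2\sigma Y_0=2Y_0+BU+U'B' .$$
For $Y=\eta Y_0$, the second matrix in (14) equals
$$2\eta Y_0+(B'+\eta U)'(B'+\eta U)-\eta^2U'U,$$
which is positive definite for small $\eta>0$. ∎

**Remark 3.** By the matrix Fejér–Riesz theorem, (14) with $\deg Y\le2nd$ is equivalent to a finite semidefinite feasibility problem with blocks of size at most $n(2nd+d+1)$. Under the assumptions of Theorem 5, this problem is always feasible and involves no truncation error. Its solution for $\sigma=0$ supplies the initial stabilizing gain required by the Riccati iteration of [1].

**Theorem 6.** *For $n\ge2$ and $d\ge1$, there is a controllable single-input system, with $A$ and $B$ of degree at most $d$, for which every trigonometric polynomial solution of (14) has degree at least $2\lfloor n/2\rfloor d$ when $\sigma$ is large enough.*

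*Proof.* Let $q:=\lfloor n/2\rfloor$. Take states $x_1,\dots,x_q\in\mathbb C\cong\mathbb R^2$ with
$$\dot x_i=j(id+1)x_i+e^{jdt}x_{i-1} .$$
Here $x_0$ is real: it is the input if $n$ is even, and a further state with $\dot x_0=u$ if $n$ is odd. The variables $z_i:=e^{-jidt}x_i$ satisfy $\dot z_i=jz_i+z_{i-1}$, so the system is equivalent to a controllable time invariant one.

With $\partial:=d/dt$, its controller canonical form has real coordinates $\zeta,\dots,\partial^{n-1}\zeta$, where $z_i=(\partial+j)^i(\partial^2+1)^{q-i}\zeta$. Write $\partial^i\zeta=c_i(t)x$. The rows $c_i$ are periodic and satisfy $c_iB=0$ and $c_{i+1}=\dot c_i+c_iA$ for $i\le n-2$.

Let $Y$ solve (14) and put $\|c\|^2:=\int cYc'$. Multiply (14) by $c_i$ and $c_i'$ and integrate by parts. This gives $\sigma\|c_i\|^2\le-\int c_{i+1}Yc_i'$, and hence
$$\sigma\|c_i\|\le\|c_{i+1}\|,\qquad i\le n-2 .$$
Write $z_q=(\partial+j)^q\zeta=(c_R+jc_I)x$. Both $c_R-c_q$ and $c_I$ are fixed linear combinations of $c_0,\dots,c_{q-1}$. For large $\sigma$, we thus have $\|c_R\|>\|c_I\|$.

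On the other hand, $c_R+jc_I=e^{-jqdt}c$ for a constant complex row $c$. Therefore
$$0<\|c_R\|^2-\|c_I\|^2=\operatorname{Re}\int e^{-2jqdt}\,cYc' ,$$
and $Y$ has a nonzero harmonic of order $2qd$. ∎

For odd $n$, this system has a constant input matrix. A gain with $n-1$ harmonics achieves any decay rate, whereas a certificate (14) for a large rate needs at least $(n-1)d$ harmonics.

## VIII. Conclusion

For LTP systems with $n$ states, an integrable state matrix and an input matrix of degree $d$, the worst-case number of feedback harmonics is of order $d+n$. This holds both for stabilizing stabilizable systems and for placing exactly the poles of controllable ones. For a generic state matrix, $d+1$ harmonics suffice. When the state matrix also has degree at most $d$, the synthesis inequality of a controllable system can be solved exactly at order $2nd$, and an order proportional to $nd$ can be necessary. The exact constants remain open, as does the number of harmonics needed when the amplitude of the gain is limited.
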